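# ON ESTIMATING THE DIFFUSION COEFFICIENT OVER THE WHOLE RANGE OF THE PATH: THE LIMITS OF RANDOM RATES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. – A scalar diffusion is observed at times $i/n\le1$. Its drift is unknown and bounded, and its diffusion coefficient $\sigma^2$ is Lipschitz and bounded away from $0$ and $\infty$. Hoffmann (2001) showed that a correct parametric guess allows one to certify the $L^2$ accuracy $(\sqrt\ell/n)^{2/5}$ with probability $1-\alpha_n$, where $\ell=\log\alpha_n^{-1}$. His result concerns a fixed interval and is conditional on the local time being bounded below there. We drop the conditioning and measure the error over everything the path has visited. We assume that the parametric family is locally identifiable and has a member inside the Lipschitz class, and that $n^{-a}\le\alpha_n\le\alpha_0$ for a small constant $\alpha_0$.

The rate remains optimal for all moments of the loss of order $q<10$. For $q>10$ it is unattainable, and the optimal rate is $(\ell/n)^{3/8+1/(4q)}$. At $q=10$ we find the rate up to a logarithmic factor, and exactly if $\ell\ge\sqrt{\log n}$. We also find the optimal radius of confidence balls with non-coverage probability $\beta$, for $(\ell/n)^{1/4}\le\beta\le\beta_0$. It grows like a power of $1/\beta$.

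*AMS classification:* 62G05; 62G15; 62M05

## 1. Introduction

This paper is about the accuracy that can be certified when a diffusion coefficient is estimated from $n$ observations in a fixed time interval. Earlier work falls into three groups.

1. Nonparametric estimators go back to Florens-Zmirou [8], Hoffmann [10] and Jacod [13]; see [6,7] for later developments. The information about $\sigma^2(x)$ is proportional to the local time at $x$. On an interval where the local time is bounded below, the minimax rate for Lipschitz coefficients is $n^{-1/3}$.

2. Hoffmann [11], building on Lepski [14], lets the announced accuracy depend on the data. If $\sigma^2$ belongs to a suspected parametric family, the accuracy improves to $(\sqrt\ell/n)^{2/5}$ with probability $1-e^{-\ell}$, and this is optimal. The risk is a second moment, conditional on the empirical local time exceeding a known $\nu>0$ on a fixed interval. The procedure depends on $\nu$, and Remark 3 in Section 3.1 of [11] leaves open its replacement by an observed quantity.

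3. Confidence balls and tests are well understood in Gaussian and independent sampling models [2,12,16]. In regular Gaussian regression, the non-coverage probability enters the radius through its logarithm [2]. Degenerate designs and vanishing densities are treated in [1,5,9]. There the poorly sampled places are fixed in advance.

We ask how much of the result of [11] survives when the conditioning is removed and the loss is taken over the whole visited interval. Under the assumptions of Section 1.2, nothing is lost for the quadratic risk, nor for any moment of order below ten. Beyond the tenth moment every procedure loses a power of $n$ (Theorem 1). The same mechanism makes high coverage polynomially expensive (Theorem 2).

Here is the heuristic. A layer of width $w$ below the maximum of the path contains about $nw^2$ observations. A departure from the hypothesis with squared norm of order $n^{-4/5}w^{-1/5}$ can hide in it. But the coefficient is fixed before the path is drawn, and a given departure falls into such a layer only with probability of order $w$. Its contribution to the $q$-th moment is thus proportional to $w^{1-q/10}$. The proof of the upper bound must also deal with places inside the range that the path crosses quickly and never revisits.

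### 1.1. Statistical setting

We observe $X^n=(X_{i/n},\,0\le i\le n)$, where
$$X_t=\int_0^t b(s,X_s)\,ds+\int_0^t\sigma(X_s)\,dW_s .$$
The function $f=\sigma^2$ belongs to
$$\Sigma=\Sigma(K,L)=\{f:\mathbf R\to[K^{-1},K]:\ |f(x)-f(y)|\le L|x-y|\}.$$
The drift is an unknown Borel function with $|b|\le B$, and we suppose $B\ge L/4$. The law of $X$ is $P_{f,b}$, or simply $P$. Put
$$I_n=\Big[\min_iX_{i/n},\ \max_iX_{i/n}\Big],\qquad \|g\|_U^2=\int_Ug^2(x)\,dx .$$

A *random normalizing factor* (r.n.f.) is a statistic $\rho_n\in(0,n^{-1/3}]$. For $q\ge1$, the risk of an estimator $T_n$ is
$$\mathbf R_n^{(q)}(T_n,\rho_n)=\sup_{f\in\Sigma,\ |b|\le B}E_{f,b}\big\{\rho_n^{-q}\,\|T_n-f\|_{I_n}^q\big\}.$$

### 1.2. Statement of the problem and objectives

The parametric guess is a set $\Sigma_0\subset\Sigma$.

*Assumption C.*

1. For some $d$ and all large $n$, the set $\Sigma_0$ has a $1/n$-net $\mathcal N_n\subset\Sigma_0$ for the uniform norm, with at most $n^d$ elements.
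2. There are $\kappa\ge0$ and $c_0>0$ with the following property. If $h,h'\in\Sigma_0$ and $0<u\le1$, then $|h-h'|\ge c_0u^\kappa\|h-h'\|_\infty$ on at least half of $[0,u]$, and on at least half of $[-u,0]$.
3. Some $f_0\in\Sigma_0$ belongs to $\Sigma(K',L')$, with $K'<K$ and $L'<L$.

Condition C1 follows from Assumptions B1–B2 of [11], imposed on the whole line. Condition C2 holds with $\kappa=0$ for a single function. It also holds under Assumptions A2–A3 of [11], imposed on the whole line with an interval of parameters. Constant volatility is an example. Condition C3 is the analogue of Assumption B4 of [11].

Throughout, $a>0$ is fixed and
$$n^{-a}\le\alpha_n\le\alpha_0,\qquad \ell=\log\alpha_n^{-1},\qquad \varphi_n=(\sqrt\ell/n)^{2/5},$$
where $\alpha_0\le1/e$ is a small constant. All constants may depend on $K,L,B,a,\Sigma_0$ and on the order of the moment considered. All statements hold for large $n$.

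DEFINITION 1 ([11,14]). – *The characteristic $\chi_n(\rho_n)$ is the smallest $t$ such that $P_{f,b}(\rho_n\le t)\ge1-\alpha_n$ for all $f\in\Sigma_0$ and all $b$. An r.n.f. $\rho_n^*$ is $q$-optimal if*

*(i) $\mathbf R_n^{(q)}(T_n^*,\rho_n^*)$ is bounded for some estimator $T_n^*$;*

*(ii) $\inf_{T_n}\mathbf R_n^{(q)}(T_n,\rho_n)\to\infty$ whenever $\chi_n(\rho_n)/\chi_n(\rho_n^*)\to0$.*

DEFINITION 2. – *The radius $r_n(\beta)$ is the infimum of the numbers $r$ for which there are an estimator $T_n$ and a statistic $\rho_n\in(0,\infty]$ with*
$$\sup_{f\in\Sigma,\,b}P_{f,b}\big(\|T_n-f\|_{I_n}>\rho_n\big)\le\beta,\qquad \sup_{f\in\Sigma_0,\,b}P_{f,b}(\rho_n>r)\le\alpha_n .$$

Our aim is to find the $q$-optimal factors and the order of $r_n(\beta)$.

### 1.3. Organization of the paper

Section 2 describes the poorly sampled parts of the range. Section 3 gives the procedure and the main results, which are proved in Section 4. Two technical lemmas are proved in Appendix A.

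## 2. Preliminary results

### 2.1. Comparison with a Gaussian chain

Let $\delta$ be the power of two in $[n^{-1/2},2n^{-1/2})$. The intervals $[j\delta,(j+1)\delta)$ are called *cells*. Let $\bar f$ be equal on each cell to the mean of $f$ over that cell. Let $\bar P_f$ be the law of the chain that moves from $x$ by an $N(0,\bar f(x)/n)$ step.

We realize this chain by arrays, as in Billingsley [3]. Each cell carries an independent sequence of i.i.d. $N(0,\bar f)$ variables. At its $i$-th visit to the cell, the chain moves by the $i$-th entry divided by $\sqrt n$.

We also write $Q_f=P_{f,f'/4}$ and $S_f(x)=\int_0^xf^{-1/2}$. Under $Q_f$, the process $S_f(X)$ is a Brownian motion.

LEMMA 1. – *There are $C,\gamma>0$ such that, for every event $A$ depending on $X^n$,*
$$P_{f,b}(A)\le C\bar P_f(A)^\gamma,\qquad \bar P_f(A)\le CP_{f,b}(A)^\gamma .$$
*The same holds for two laws that differ only in one stretch of at most $n$ steps, generated by the transitions of $Q_f$ for one and by those of $\bar P_f$ for the other.*

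LEMMA 2. – *Let $W$ be a Brownian motion with any starting point, let $k\le n$, and let $\Delta$ be an interval of length at least $(Kn)^{-1/2}$. Put $N=\#\{0\le i<k:W_{i/n}\in\Delta\}$ and $O=n\int_0^{k/n}1_\Delta(W_s)\,ds$. With probability at least $1-Ce^{-\log^2n}$,*
$$cO-C\log^2n\le N\le CO+C\log^2n .$$

### 2.2. Filled and thin blocks

Let $w_n$ be the power of two in $[(\ell/n)^{1/4},2(\ell/n)^{1/4})$. From now on, $w$ and $w'$ denote powers of two. A *block* is an interval $U=[jw,(j+1)w)$ with $w_n\le w\le2$. If $w\le1$, its *parent* $U'$ is the block of length $2w$ containing it.

Continue the process and the sampling after time $1$, with $b=0$. Let $H_U$ be the hitting time of the closure of $U$. Put $m_w=\lceil\mu n\delta w\rceil$, where $\mu>0$ is a small constant fixed in Section 4.2. For $w\le1$, let $F_U$ be the first sampling time by which each cell of $U$ has been the starting point of $2m_w$ completed increments. For $w=2$, put $F_U=\infty$.

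We call $U$ *filled* if $F_U\le1$, and *thin* if $H_U\le1<F_U$. The family $\mathcal W$ of maximal filled blocks is observable. The parent of each member of $\mathcal W$ is thin.

PROPOSITION 1. – *Let $p\ge1$ be an integer.*

*(i) Let $|U|=w$, and let $(\tau,\tau')$ be $(H_U,F_U)$ or $(F_U,F_{U'})$. For $A\in\mathcal F_\tau$,*
$$P(A,\ \tau\le1<\tau')\le Cw\,P(A,\ \tau\le1)^{1/3}.$$

*(ii) Give weights $0\le\pi_U\le\epsilon$, of sum at most $1$, to the blocks of length $w$ on one side of the origin. Then*
$$E\Big(\sum_U\pi_U1_{\{U\text{ thin}\}}\Big)^p\le C_p\,w\,\epsilon^{(p-1)/4}.$$

*(iii) The number $\nu(w)$ of thin blocks of length $w$ satisfies $(E\nu(w)^p)^{1/p}\le C_pw^{-3/10}$.*

Part (i) replaces the independence between noise and design that one has in regression. Taking equal weights in (ii) gives, for every $p$,
$$P(m\text{ given consecutive blocks of length }w\text{ are all thin})\le C_p\,w\,m^{-p}.\tag{2.1}$$

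### 2.3. Nonparametric estimation

On a filled block $U$ of length $w$ we define two step functions. On each cell, list the values $n(X_{(i+1)/n}-X_{i/n})^2$ for the increments starting there. Then $Y_U^1$ is the minimum of $2K$ and the mean of the first $m_w$ values. The function $Y_U^2$ is formed in the same way from the next $m_w$ values.

The following auxiliary estimator is used when the guess is rejected.

PROPOSITION 2. – *There is an estimator $\tilde T_n$ such that $\mathbf R_n^{(q)}(\tilde T_n,n^{-1/3})$ is bounded for every $q$.*

## 3. Main result

### 3.1. Construction of $\rho_n^*$ and main result

As in [11], we estimate a distance to the hypothesis and compare it with a threshold. We do this separately on each block of $\mathcal W$, using two samples to avoid a variance correction (compare [16]).

Fix a power of two $v\in[w_n,1]$, the scale at which the test is to be sharpest. Put
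$$\ell_w=\ell+\log\big(1+|\log_2(w/v)|\big),\qquad \Psi(w)=\Big(\frac{\sqrt{\ell_w}}n\Big)^{4/5}w^{-1/5}+\frac{\ell_w}{nw}.$$
Let $N_w\ge1$ be the smallest power of two with $N_w^{5/2}\ge nw^4/\sqrt{\ell_w}$. For $|U|=w$, let $\Pi_U$ be the projection of $L^2(U)$ onto the functions that are constant on the $N_w$ equal parts of $U$. Define
$$\hat d_U(h)=\big\langle\Pi_U(Y_U^1-h),\ \Pi_U(Y_U^2-h)\big\rangle .$$
Let $\mathcal A_v$ be the event that some $h\in\mathcal N_n$ satisfies
$$\hat d_U(h)\le\lambda\Psi(|U|)\quad\text{for all }U\in\mathcal W,$$
where $\lambda$ is a large constant. On $\mathcal A_v$, let $\hat f$ be the first such $h$.

Finally, put
$$r_{n,q}=\begin{cases}(\sqrt\ell/n)^{2/5}&\text{if }q<10,\\[2pt] (\ell/n)^{3/8+1/(4q)}&\text{if }q\ge10.\end{cases}$$
Take $v=1$ if $q<10$ and $v=w_n$ otherwise, and set
$$(T_n^*,\rho_n^*)=(\hat f,\ r_{n,q})\ \text{ on }\mathcal A_v,\qquad (T_n^*,\rho_n^*)=(\tilde T_n,\ n^{-1/3})\ \text{ otherwise}.$$

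THEOREM 1. – *Grant Assumption C, and let $n^{-a}\le\alpha_n\le\alpha_0$ and $q\ge1$.*

*(i) Every estimator and every r.n.f. satisfy*
$$\mathbf R_n^{(q)}(T_n,\rho_n)\ge c\,\big(r_{n,q}/\chi_n(\rho_n)\big)^q .$$

*(ii) If $q\ne10$, or if $q=10$ and $\ell\ge\sqrt{\log n}$, then $\chi_n(\rho_n^*)\le r_{n,q}$ and $\mathbf R_n^{(q)}(T_n^*,\rho_n^*)$ is bounded. Hence $\rho_n^*$ is $q$-optimal.*

*(iii) For $q=10$ and any admissible $\ell$, the risk is bounded once $r_{n,10}$ is multiplied by $(\log n)^{1/8}$ in the definition of $\rho_n^*$.*

THEOREM 2. – *Grant Assumption C and let $n^{-a}\le\alpha_n\le\alpha_0$. There is $\beta_0>0$ such that, uniformly in $(\ell/n)^{1/4}\le\beta\le\beta_0$,*
$$r_n(\beta)\asymp\Big(\frac{\sqrt\ell}n\Big)^{2/5}\beta^{-1/10}+\Big(\frac\ell{n\beta}\Big)^{1/2}.$$
*Moreover, for every $s>0$,*
$$r_n(n^{-s})=n^{-2/5+\min(s,1/4)/10+o(1)}.$$

Both theorems rest on a matching pair of tail bounds. Write
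$$\Phi(w)=\varphi_n^2w^{-1/5}+\frac\ell{nw},$$
so that $\Psi(v)=\Phi(v)$ and $\Phi(w_n)\asymp w_n^3$.

PROPOSITION 3. – *Grant C1–C2 and take $\lambda$ large enough. Uniformly in $v$ and $b$:*

*(i) $P(\mathcal A_v)\ge1-\alpha_n$ for $f\in\Sigma_0$;*

*(ii) $P\big(\mathcal A_v,\ \|\hat f-f\|_{I_n}^2>\Psi(w)\big)\le Cw$ for $f\in\Sigma$ and $w_n\le w\le1$;*

*(iii) $P\big(\mathcal A_v,\ \|\hat f-f\|_{I_n}^2>z\Psi(w_n)\big)\le C_p\,w_nz^{-p}$ for $f\in\Sigma$, $z\ge1$ and every $p$.*

PROPOSITION 4. – *Grant C3. Let $T_n$ be any estimator, and let $\mathcal A$ be any observable event with $Q_{f_0}(\mathcal A)\ge1-\alpha_n$. For $w_n\le w\le1$,*
$$\sup_{f\in\Sigma}Q_f\big(\mathcal A,\ \|T_n-f\|_{I_n}^2\ge c\,\Phi(w)\big)\ge c\,w .$$

### 3.2. Discussion

#### 3.2.1. Links to testing

The event $\mathcal A_v^c$ defines a test of $\Sigma_0$ of level $\alpha_n$. Take $\beta$ as in Theorem 2 and $v\asymp\beta$, as in Section 4.7. The probability of accepting while $f$ is farther than $Cr_n(\beta)$ from $\Sigma_0$ on $I_n$ is then at most $\beta$. When $\Sigma_0=\{f_0\}$, Proposition 4 with $T_n=f_0$ shows that this separation is optimal. This is the counterpart, on the whole range, of Theorem 3 in [11].

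#### 3.2.2. Scope

Our procedure needs no lower bound on the local time. In exchange we assume a bounded drift and condition C2, neither of which is required in Theorem 1 of [11]. The condition $B\ge L/4$ and the smallness of $\alpha_0$ are used only in the lower bound. The exact logarithmic factor for $q=10$ and $\ell<\sqrt{\log n}$ is left open.

## 4. Proofs

### 4.1. Notation and preliminaries

An event is *negligible* if its probability is $O(n^{-p})$ for every $p$, uniformly in $f$ and $b$.

#### 4.1.1. The path

Under $P$, the process $S_f(X)$ is a Brownian motion plus a bounded drift. By Girsanov's theorem and Hölder's inequality,
$$P(A)\le CQ_f(A)^{9/10},\qquad Q_f(A)\le CP(A)^{9/10}\tag{4.1}$$
for $A\in\mathcal F_1$. The same holds conditionally on $\mathcal F_\tau$ for events in $\mathcal F_{\tau+1}$, where $\tau$ is any stopping time. Comparison with a Brownian motion with constant drift gives, for $0<u\le1$,
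$$P\Big(\sup_{s\le u}|X_{\tau+s}-X_\tau|\ge x\ \Big|\ \mathcal F_\tau\Big)\le Ce^{-cx^2/u},\tag{4.2}$$
$$P\big(X\text{ avoids }x\text{ during }[\tau,\tau+u]\ \big|\ \mathcal F_\tau\big)\le C|X_\tau-x|/\sqrt u .\tag{4.3}$$
Cutting $[0,1]$ into pieces of length of order $u^2$ gives
$$P(|I_n|\le u)\le Ce^{-c/u^2},\qquad u\ge n^{-1/2}.\tag{4.4}$$

Since $|\ell_w-\ell_{w'}|\le\log(1+|\log_2(w/w')|)$, we also have
$$c\,(w'/w)^{1/6}\le\Psi(w)/\Psi(w')\le C\,(w'/w)^2,\qquad w\le w'.\tag{4.5}$$

#### 4.1.2. The noise

Let $|U|=w\le1$. Under $\bar P_f$, define $Y_U^1$ and $Y_U^2$ from the arrays, whether or not $U$ is filled. Let $f_U$ be their common expectation. Under any law, put $\zeta_U^j=Y_U^j-f_U$ for $j=1,2$.

On each cell, truncation changes the expectation by at most $C/m_w$, because $(x-K)_+\le x^2/(4K)$. By Bernstein's inequality, the truncated mean is sub-Gaussian with variance factor $C/m_w$. Thus $\zeta_U^1,\zeta_U^2$ are independent under $\bar P_f$, and
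$$\|f_U-f\|_U^2\le\frac C{nw},\qquad \bar E\exp\langle g,\zeta_U^j\rangle\le\exp\frac{C\|g\|_U^2}{nw}\quad\text{for }g\in L^2(U).\tag{4.6}$$
Integrating over a Gaussian $g$ shows that, for a projection $\Pi$ of rank $N$,
$$\bar P_f\big(\|\Pi\zeta_U^j\|^2>C(N+x)/(nw)\big)\le e^{-x}.\tag{4.7}$$

For $h\in\Sigma$, put $e_U(h)=\Pi_U(f_U-h)$ and $\zeta_U=\zeta_U^1+\zeta_U^2$. Then
$$\hat d_U(h)=\|e_U(h)\|^2+\langle e_U(h),\zeta_U\rangle+\langle\Pi_U\zeta_U^1,\Pi_U\zeta_U^2\rangle .\tag{4.8}$$
The function $f-h$ is $2L$-Lipschitz, and $w^3/N_w^2\le\Psi(w)$. Hence
$$\|f-h\|_U^2\le C\|e_U(h)\|^2+C\Psi(w).\tag{4.9}$$

With $0/0=0$, define the $\mathcal F_{F_U}$-measurable variables
$$\Xi_U=\frac{|\langle\Pi_U\zeta_U^1,\Pi_U\zeta_U^2\rangle|}{\Psi(w)},\qquad Z_U(h)=\Xi_U+\frac{\langle e_U(h),\zeta_U\rangle^2}{\|e_U(h)\|^2\,\Psi(w)} .$$
By (4.8),
$$\big|\hat d_U(h)-\|e_U(h)\|^2\big|\le\tfrac14\|e_U(h)\|^2+Z_U(h)\Psi(w).\tag{4.10}$$
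Apply (4.7) to $\zeta_U^1$, and then (4.6) conditionally on $\zeta_U^1$. This gives $Z_U(h)\Psi(w)\le C(\sqrt{N_wx}+x)/(nw)$ with $\bar P_f$-probability at least $1-Ce^{-x}$. Take $x=z\ell_w$ and use Lemma 1:
$$P\big(F_U\le1,\ Z_U(h)>Cz\big)\le Ce^{-cz\ell_w},\qquad z\ge1.\tag{4.11}$$

By (4.2), (4.6), C1 and Lemma 1, there is a negligible event outside which
$$|\langle\Pi_Ug,\zeta_U\rangle|\le\|\Pi_Ug\|\,\log n/\sqrt{nw}\tag{4.12}$$
for all filled $U$ and all $g$ of the form $h-h'$ or $f_U-h$, with $h,h'\in\mathcal N_n$. Outside this event, on $\mathcal A_v$, every $U\in\mathcal W$ and every $h\in\mathcal N_n$ satisfy
$$\|f-\hat f\|_U^2\le C(1+\Xi_U)\Psi(w)+C\log^2n/(nw),\tag{4.13}$$
$$\|f-h\|_U^2\le C\big(1+Z_U(h)\big)\Psi(w)+C\|\hat f-h\|_\infty^2 .\tag{4.14}$$
The first bound follows from (4.8), (4.9) and (4.12). For the second, put $D=\|\hat f-h\|_\infty$. By (4.8) and (4.12), the quantities $\hat d_U-\|e_U\|^2$ at $\hat f$ and at $h$ differ by at most $D\log n/\sqrt n\le D^2+\Psi(w)$. Also $\|e_U(\hat f)\|^2\ge\frac12\|e_U(h)\|^2-D^2$. Now use (4.10) and (4.9).

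### 4.2. Proof of Proposition 1

(a) *One attempt to fill a block.* Let $w\le1$, and let $\tau$ be a stopping time with $X_\tau$ in the closure of $U$. Brownian local time is continuous, and positive in the interior of the range [15, Chapters VI and XI]. By scaling, with $Q_f$-probability bounded below, the local time accumulated by $S_f(X)$ during $[\tau,\tau+w^2/2]$ exceeds $cw$ on all of $S_f(U)$.

The time spent in each cell of $U$ is then at least $cw\delta$. Since $n\delta w\ge n^{1/4}$, Lemma 2 shows that each cell is the starting point of at least $2m_w$ increments, apart from a negligible event, provided $\mu$ is small enough. By (4.1), there is $p_0>0$ with
$$P(F_U\le\tau+w^2\mid\mathcal F_\tau)\ge p_0 .$$

(b) *Repeated attempts.* We claim that for any stopping time $\tau$ and $0<u\le1$,
$$P(F_U>\tau+u\mid\mathcal F_\tau)\le C\big(w+\operatorname{dist}(X_\tau,U)\big)/\sqrt u .\tag{4.15}$$
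We may assume $w^2\le u$. Starting at $\tau$, wait until the closure of $U$ is hit, make an attempt of duration $w^2$, wait again, and so on. Let $i^*$ be the index of the first successful attempt. Then $P(i^*\ge i)\le(1-p_0)^{i-1}$, so $P(i^*w^2>u/2)\le Cw^2/u$.

By (4.3), the first wait exceeds $u/4$ with probability at most $C\operatorname{dist}(X_\tau,U)/\sqrt u$. For $i\ge2$, by (4.2) and (4.3), the $i$-th wait is needed and exceeds $u/(4i^2)$ with probability at most $Ci(1-p_0)^{i-2}w/\sqrt u$. Since $\sum_iu/(4i^2)<u/2$, summation gives (4.15).

It follows that, for $x\ge w$, on $\{H_U\le1\}$,
$$P\big(\text{after }H_U,\ X\text{ gets to distance }x\text{ from }U\text{ by time }F_U\wedge1\ \big|\ \mathcal F_{H_U}\big)\le C(w/x)^{3/4}.\tag{4.16}$$
Indeed, if $u=w^{1/2}x^{3/2}\le1$, add (4.15) and (4.2). Otherwise $x>w^{-1/3}$, and (4.2) alone gives the bound $Ce^{-cx^2}\le Cx^{-3}\le C(w/x)^{3/4}$.

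(c) *The stopping times are rarely close to $1$.* For $\tau=H_U$ or $\tau=F_U$,
$$P(1-u\le\tau\le1)\le Cu^{3/4},\qquad u\ge w^2.\tag{4.17}$$
We may assume that $u$ is small. Brownian hitting times have densities that are bounded on $[1/2,1]$, uniformly in the level. So $Q_f(1-u'\le H_U\le1)\le Cu'$ for every $u'>0$.

For $F_U$, the case $H_U\ge1-8u$ costs $Cu$. Otherwise $1-H_U\in(2u',4u']$ for some $u'=2^ju$ with $j\ge2$. The event $F_U\in[1-u,1]$ then requires two things.

- First, $F_U>H_U+u'$. By (4.15), this has conditional probability at most $Cw/\sqrt{u'}$.
- Second, $X$ visits $U$ during $[1-u-1/n,1]$. Given $\mathcal F_{1-u'}$, this has $Q_f$-probability at most $C\sqrt{u/u'}$, by the bound on the Gaussian density and $w\le\sqrt u$.

Each $u'$ therefore contributes at most $Cw\sqrt u\le Cu$. So $Q_f(1-u\le F_U\le1)\le Cu\log(1/u)$, and (4.1) gives (4.17).

(d) *Proof of (i).* Put $P_A=P(A,\tau\le1)$. The event $\{\tau\le1,\ \operatorname{dist}(X_\tau,U)>w\}$ is negligible, so its intersection with $A$ has probability at most $CwP_A^{1/3}$. For the rest, (4.15) and (4.17) give the bound
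$$C\,E\Big[1_{A\cap\{\tau\le1\}}\min\Big(1,\frac w{\sqrt{1-\tau}}\Big)\Big]\le C\sum_{j\ge0}\frac w{\sqrt{u_j}}\min\big(P_A,u_j^{3/4}\big)\le CwP_A^{1/3},$$
where $u_j=4^jw^2$.

(e) *Proof of (ii) and (iii).* We use Kac's method of moments. By symmetry, consider the blocks $U_j=[jw,(j+1)w)$ with $j\ge0$. Let $j_1\le\dots\le j_p$. If the corresponding blocks are all thin, then each is hit by time $1$ and before the preceding one is filled. This last event is known at time $H_{U_{j_p}}$. By (4.2), (4.16) and successive conditioning, its probability is at most $C_p\Gamma$, where
$$\Gamma=e^{-c(j_1w)^2}\prod_{i<p}(1+j_{i+1}-j_i)^{-3/4}.$$
By (i), the blocks are all thin with probability at most $C_p\min(\Gamma,w\Gamma^{1/3})$.

For (ii), expand the $p$-th power and use the bound $w\Gamma^{1/3}$. Sum successively over $j_p,\dots,j_2$ by means of
$$\sum_j\pi_{U_j}(1+|j-i|)^{-1/4}\le C\epsilon^{1/4}.$$

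For (iii), the case $w=2$ follows from (4.2). For $w\le1$, the bound $\Gamma$ shows that the number of thin blocks in $[k,k+1)$ has $p$-th moment at most $C_pe^{-ck^2}w^{-1-(p-1)/4}$. Apply Minkowski's inequality in $k$. This proves (iii) for $p\ge15$, hence for all $p$. □

### 4.3. Proof of Proposition 2

On $U\in\mathcal W$ with $|U|=w$, let $\tilde T_n$ be the projection of $Y_U^1$ onto $\lceil(nw^4)^{1/3}\rceil$ equal bins. At any other point, use the mean of $Y_V^1$ over the nearest filled block $V$ of length $w_n$. If there is no such block, put $\tilde T_n=1$.

Let $m=\lceil n^{1/1000}\rceil$. By (2.1), (4.2) and (4.4), outside a negligible event, $|I_n|\ge(2m+3)w_n$ and no $m$ consecutive blocks of length $w_n$ are all thin. So $V$ lies within distance $Cmw_n$ of any point of $I_n$ that it serves. By (4.6), (4.7) with $x=\log^2n$, and Lemma 1, outside another negligible event,
$$\|\tilde T_n-f\|_{I_n}^2\le C\sum_{w_n\le w\le1}\nu(2w)\Big(n^{-2/3}w^{1/3}+\frac{\log^2n}{nw}\Big)+C\nu(w_n)m^2w_n^3 .$$
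By Proposition 1(iii), every $L^p$ norm of the right side is $O(n^{-2/3}+n^{-0.67})$. On the negligible events the squared loss is at most $4K^2|I_n|$, which has bounded moments. □

### 4.4. Proof of Proposition 3

(a) *The level.* Let $f\in\Sigma_0$, and choose $h\in\mathcal N_n$ within $1/n$ of $f$. By (4.6) and (4.10), $\hat d_U(h)\le(C+Z_U(h))\Psi(w)$. Hence, for large $\lambda$, rejection implies that some block $U$ satisfies $F_U\le1<F_{U'}$ and $Z_U(h)>\lambda/2$. By Proposition 1(i), (4.11) and (4.2),
$$P(\mathcal A_v^c)\le C\sum_w\ \sum_{|U|=w}w\,e^{-c\lambda\ell_w}e^{-c\operatorname{dist}(0,U)^2}\le C\sum_we^{-c\lambda\ell_w}\le e^{-\ell}$$
if $\lambda$ is large enough. This is (i).

(b) *Reductions.* Put $y=z\Psi(w)$, where $z=1$ for (ii) and $w=w_n$ for (iii). Let $M=y/\Psi(1)$. By (4.5), $M\ge czw^{-1/6}$. So an event of probability $O(M^{-p})$ for every $p$ may be discarded.

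We may assume that $M$ exceeds any fixed constant, since the claims are trivial otherwise. If $M>n$, a squared loss above $y$ forces $|I_n|\ge cM^{1/5}$, and (4.2) finishes the proof. So assume $M\le n$. We discard all negligible events, and also the event $|I_n|>M^{1/2}$.

(c) *Locating $\hat f$.* Put $\epsilon=1/(8(7+2\kappa))$, and let $u\asymp M^{-\epsilon}$ be a power of two. After discarding further events, the following hold.

- The interval $I_n$ contains $J=[0,u]$ or $J=[-u,0]$, by (4.4).
- Thin blocks of length $u^2$ cover at most a tenth of $J$, by Proposition 1(ii).
- $\Xi_U\le M^\epsilon$ for all filled $U\subset[-1,1]$ with $|U|\ge u^2$, by (4.11).

Thus nine tenths of $J$ are covered by at most $1/u$ members of $\mathcal W$, each of length at least $u^2$. On $\mathcal A_v$, by (4.13) and (4.5), each of them satisfies $\|f-\hat f\|_U^2\le CM^\epsilon u^{-4}\Psi(1)$. Chebyshev's inequality gives
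$$|f-\hat f|^2\le CM^{7\epsilon}\Psi(1)\quad\text{on four fifths of }J.$$

For each of the two intervals $J$, fix a deterministic $h_J\in\mathcal N_n$ with this property, if one exists. Two subsets occupying four fifths of $J$ overlap in more than half of $J$. So C2 yields
$$\|\hat f-h_J\|_\infty^2\le CM^{1/8}\Psi(1)\le M^{1/4}\Psi(1).\tag{4.18}$$

It is therefore enough to fix one function $h=h_J$. Let $\mathcal E$ be the part of $\mathcal A_v$ that has not been discarded and on which (4.18) holds. Put $g=f-h$. On $\mathcal E$, a squared loss above $y$ implies $\|g\|_{I_n}^2>y/4$.

By symmetry, we need only treat the case where the positive part of $I_n$ carries at least half of this. Choose a deterministic $x_+$ with $\int_0^{x_+}g^2=y/8$; if there is none, this case is empty. We work on $\{x_+\in I_n\}$, with the probability measure
$$\pi(dx)=8y^{-1}g^2(x)1_{[0,x_+]}(x)\,dx .$$
Each block of length $w$ meeting $[0,x_+]$ is thin or filled. So mass at least $1/2$ is carried either by the members of $\mathcal W$ of length at least $w$, or by the thin blocks of length $w$.

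(d) *Mass on filled blocks.* For $w\le w'\le1$, put
$$R=R(w')=y/\Psi(w')\ge cz(w'/w)^{1/6}.$$
Suppose that $|U|=w'$ and $\|g\|_U^2\ge c_1\sqrt{y\Psi(w')}$, where $c_1>0$ is fixed. The right side is at least a constant times $M^{1/2}\Psi(1)$. So, by (4.14) and (4.18), the event $\mathcal E\cap\{U\in\mathcal W\}$ forces $Z_U(h)\ge c\sqrt R-1$. Proposition 1(i) and (4.11) give
$$P(\mathcal E,\ U\in\mathcal W)\le Cw'e^{-c\sqrt R}.\tag{4.19}$$

Now suppose that the members of $\mathcal W$ of length at least $w$ carry mass $1/2$. Since $\sum_{w'}R^{-1/16}\le C$, those of some length $w'$ carry mass at least $cR^{-1/16}$. Call a block of this length *heavy* if $\pi(U)>R^{-1/2}$. There are at most $R^{1/2}$ heavy blocks, and (4.19) applies to each.

If no heavy block belongs to $\mathcal W$, give each parent the mass of its non-heavy children. These weights are deterministic and at most $2R^{-1/2}$, and the thin parents carry at least $cR^{-1/16}$. By Proposition 1(ii), this has probability at most $C_pw'R^{p/16-(p-1)/8}$.

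As $p$ is arbitrary, the present case has total probability at most
$$C_p\sum_{w'\ge w}w'R(w')^{-p}\le C_p\,w\,z^{-p},\qquad p\ge7.\tag{4.20}$$

(e) *Mass on thin blocks.* By Proposition 1(ii) with $p=1$, the thin blocks of length $w$ carry mass $1/2$ with probability at most $Cw$. This proves (ii), and also (iii) for bounded $z$.

Let $w=w_n$ and let $z$ be large, so that $R(w_n)=z$. By Proposition 1(ii), the non-heavy thin blocks carry mass $1/2$ with probability at most $C_pw_nz^{-p}$. It remains to treat each of the at most $z^{1/2}$ heavy blocks $U$. Such a block satisfies
$$\sup_Ug^2\ge\frac{z^{1/2}\Psi(w_n)}{8w_n}\ge cz^{1/2}w_n^2 .$$
Put $m=\lceil z^{1/8}\rceil$. Since $g$ is Lipschitz, $|g|\ge\frac12\sup_U|g|$ on the $m$ blocks on either side of $U$. Each such block $V$ therefore has $\|g\|_V^2\ge\sqrt{y\Psi(w_n)}/32$.

We have $z\le Cn$, so $mw_n\le n^{-1/9}$. By (4.4), outside a negligible event, $I_n$ contains all $m$ blocks on one side of $U$. If they are all thin, apply (2.1). Otherwise one of them lies in a member of $\mathcal W$, to which (4.19) applies by (4.5). There are at most $2m$ candidates of each length for this member. Summing as in (4.20) gives $C_pw_nz^{-p}$ for every $p$. □

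### 4.5. Proof of Proposition 4

We may assume $w\le1/4$. The alternatives are $f=f_0+g$, with $g$ supported in $[x,x+w]$. Here $x\in[1,2]$ is a multiple of $4w$, to be chosen. Let $\eta>0$ be a small constant.

#### 4.5.1. The alternatives

*Case I: $nw^4\ge\ell^3$.* We use Ingster's prior of independent signs [12]. Let $N$ be the smallest power of two with $N^{5/2}\ge nw^4/\sqrt\ell$; then $N\ge\ell$. Cut $[x,x+w]$ into $N$ equal bins, which are unions of cells. On each bin, let $g$ be a tent of slope $\eta$ multiplied by an independent uniform sign. Then
$$\|g\|^2=\frac{\eta^2w^3}{12N^2}\asymp\eta^2\Phi(w).$$
Put $\mathcal A'=\mathcal A$.

*Case II: $nw^4<\ell^3$.* Let $g$ be a single tent on $[x,x+w]$, of height $\eta\sqrt{\ell/n}/w$. Its slope is at most $2\eta$, because $w\ge w_n$. Again $\|g\|^2=\eta^2\ell/(3nw)\asymp\eta^2\Phi(w)$. In the spirit of Brown and Low [4], put
$$\mathcal A'=\mathcal A\cap\{\|T_n-f_0\|_{I_n}\le\|g\|/2\}.$$
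If $Q_{f_0}(\mathcal A\setminus\mathcal A')\ge w$, the proposition holds with $f=f_0$. We therefore assume the contrary, and note that $w\le n^{-1/5}\le e^{-\ell/(5a)}$.

In both cases $f_0+g\in\Sigma$ for small $\eta$, by C3. The event $\mathcal A'$ does not depend on $x$, and
$$Q_{f_0}(\mathcal A'^c)\le2e^{-\ell/(5a+1)}.\tag{4.21}$$

#### 4.5.2. Isolating one visit

Let $\iota$ be the first index with $X_{\iota/n}\ge x-w$. Call the next $\lfloor nw^2\rfloor$ steps the *window*. Define three events.

- $E_1$: $\iota\le n/2$ and $X_{\iota/n}\le x-w/2$.
- $E_2$: the largest observation in the window lies in $[x+w,x+2w]$, and the last one lies in $[x-2w,x-w]$.
- $E_3$: all observations after the window are at most $x$.

On $E(x)=E_1\cap E_2\cap E_3$, the sample maximum lies in $[x+w,x+2w]$, and $[x,x+w]\subset I_n$. The events $E(x)$ are disjoint, and there are at least $1/(4w)$ of them. By (4.21), we can fix $x$ with
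$$Q_{f_0}\big(\mathcal A'^c\cap E(x)\big)\le Cwe^{-c\ell}.\tag{4.22}$$

The transition density of $Q_f$, displayed in (A.1), does not depend on $g$ when both arguments are at most $x$. So the following two measures are the same for all the functions considered:

- the law of the sample up to $\iota$, restricted to $E_1$;
- on $E_2$, the conditional law of the sample after the window, restricted to $E_3$.

By the reflection principle, the first has mass at least $c$ and the second has mass at least $cw$.

Define a probability $\tilde Q_f$ in three stages. Draw the initial part conditionally on $E_1$. Draw the window with the transitions of $Q_f$. On $E_2$, draw the remainder conditionally on $E_3$; off $E_2$, use any fixed rule. For every event $A$,
$$Q_f\big(A\cap E(x)\big)\ge cw\,\tilde Q_f(A\cap E_2).\tag{4.23}$$

Let $\bar Q_f$ be obtained in the same way, with the window generated from fresh Gaussian arrays. By Brownian scaling, $\tilde Q_f(E_2)\ge c$. Lemma 1, (4.22) and (4.23) now give constants $p_1,c_2>0$, independent of $\eta$, with
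$$\bar Q_f(E_2)\ge p_1,\qquad \bar Q_{f_0}(\mathcal A'^c\cap E_2)\le Ce^{-c_2\ell}.\tag{4.24}$$

Let $G$ be the event that, during the window, no cell of $[x,x+w)$ uses more than $A_0n\delta w$ entries. The maximal Brownian local time over a period $w^2$ is distributed as $w$ times a fixed finite variable. So Lemmas 2 and 1 allow us to fix $A_0$ with
$$\bar Q_f(G^c)\le p_1/4.\tag{4.25}$$

#### 4.5.3. Completion of proof

Any observable event contained in $G$ is determined by the first $\lfloor A_0n\delta w\rfloor$ entries of those cells, together with variables whose law does not depend on $g$. Let $\Lambda_g$ be the likelihood ratio of these entries under $f_0+g$ against $f_0$. Write $E_0$ for expectation under $f_0$.

For one entry, write the two alternative variances as $\bar f_0(1+t)$ and $\bar f_0(1+t')$. The product of the two likelihood ratios has expectation
$$(1-tt')^{-1/2}\le\exp\big(tt'/2+(tt')^2\big),\qquad |t|,|t'|\le1/2 .$$
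In Case II, this gives $E_0\Lambda_g^2\le e^{C\eta^2\ell}$.

In Case I, let $g,g'$ have signs $\epsilon_j,\epsilon_j'$. Then
$$E_0\Lambda_g\Lambda_{g'}\le\exp\Big(\sum_{j=1}^Ns_j\epsilon_j\epsilon'_j+C\eta^4\frac{nw^6}{N^4}\Big),\qquad 0\le s_j\le C\eta^2\frac{nw^4}{N^3}\le C\eta^2\sqrt{\frac\ell N}.$$
The $s_j$ are deterministic, and $nw^6/N^4\le1$. Averaging with $\cosh s\le e^{s^2/2}$, the mixture $\bar\Lambda$ satisfies $E_0\bar\Lambda^2\le e^{C\eta^2\ell}$. Also $E_0\Lambda_g^2\le e^{C\eta^2N}$ for each $g$.

Let $\bar Q$ be the joint law of $g$ and the sample. In both cases, the Cauchy–Schwarz inequality and (4.24) give
$$\bar Q(\mathcal A'^c\cap E_2\cap G)\le Ce^{(C\eta^2-c_2)\ell/2}\le p_1/4,\tag{4.26}$$
once $\eta$, and then $\alpha_0$, are small enough.

In Case II, $\|T_n-f\|_{I_n}\ge\|g\|/2$ on $\mathcal A'\cap E_2$. In Case I, two alternatives in a ball of radius $\|g\|/4$ differ in at most $N/16$ signs. By Hoeffding's inequality, such a ball has prior mass at most $e^{-N/3}$. Another use of Cauchy–Schwarz, together with $N\ge\ell$, gives
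$$\bar Q\big(G,\ \|T_n-f\|_{[x,x+w]}\le\|g\|/4\big)\le e^{C\eta^2N-N/6}\le p_1/4 .$$

Combining this with (4.24)–(4.26), in either case some alternative $f$ satisfies
$$\bar Q_f\big(\mathcal A\cap E_2,\ \|T_n-f\|_{I_n}\ge\|g\|/4\big)\ge p_1/4 .$$
By Lemma 1, this event has $\tilde Q_f$-probability at least $c$. Inequality (4.23) completes the proof. □

### 4.6. Proof of Theorem 1

*Lower bound.* Apply Proposition 4 to $\mathcal A=\{\rho_n\le\chi_n(\rho_n)\}$. It gives
$$\mathbf R_n^{(q)}(T_n,\rho_n)\ge c\,w\,\Phi(w)^{q/2}\chi_n(\rho_n)^{-q}.$$
Take $w=1$ if $q<10$, and $w=w_n$ if $q\ge10$. In both cases $w\Phi(w)^{q/2}\asymp r_{n,q}^q$.

*Upper bound.* Proposition 3(i) bounds the characteristic, and Proposition 2 bounds the risk on $\mathcal A_v^c$. By Proposition 3(ii)–(iii) and (4.5),
$$E\big[\|\hat f-f\|_{I_n}^q;\mathcal A_v\big]\le C\sum_{w_n\le w\le1}w\Psi(w)^{q/2}\le C\sum_w\Big[\frac{\ell_w^{q/5}}{n^{2q/5}}\,w^{1-q/10}+\Big(\frac{\ell_w}n\Big)^{q/2}w^{1-q/2}\Big].$$

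If $q<10$, then $v=1$ and the first sum is $O(\varphi_n^q)$. Up to logarithms, the second is at most $n^{-q/2}+n^{-3q/8-1/4}$, which is smaller by a power of $n$.

If $q>10$, then $v=w_n$. Each sum is bounded by a constant times its term at $w=w_n$, so the total is $O(w_n^{1+3q/2})=O(r_{n,q}^q)$.

If $q=10$, the total is at most
$$Cn^{-4}\big((\ell+\log\log n)^2\log n+\ell^4\big),$$
while $r_{n,10}^{10}=\ell^4n^{-4}$. This proves (iii) and the remaining case of (ii). □

### 4.7. Proof of Theorem 2

For the lower bound, let $(T_n,\rho_n)$ and $r$ be as in Definition 2. Apply Proposition 4 to $\mathcal A=\{\rho_n\le r\}$, with $w\asymp\beta$ chosen so that $w\ge w_n$ and $cw>\beta$. This is possible for $\beta\le\beta_0$. The coverage condition then forces $r^2\ge c\Phi(w)$.

For the upper bound, suppose first that $\beta\ge Cw_n$. Take $v\asymp\beta$ small enough that the bound of Proposition 3(ii) at $w=v$ is at most $\beta$. Use the centre $\hat f$ and the radius $\Phi(v)^{1/2}$ on $\mathcal A_v$, and an infinite radius otherwise. If $\beta<Cw_n$, take $v=w_n$ and use Proposition 3(iii) with a large constant $z$.

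The formula for $\beta=n^{-s}$ follows when $s<1/4$. For $s\ge1/4$, the lower bound follows from the monotonicity of $r_n$. The upper bound follows from Proposition 3(iii) with $z=n^\epsilon$, where $\epsilon>0$ is arbitrary. □

## Appendix A. Proof of Lemmas 1 and 2

*Proof of Lemma 1.* By (4.1), it suffices to compare $Q_f$ with $\bar P_f$. The transition density of $Q_f$ is
$$k(x,y)=\sqrt{\frac n{2\pi f(y)}}\ \exp\Big(-\frac n2\big(S_f(y)-S_f(x)\big)^2\Big).\tag{A.1}$$
Let $\bar k$ be that of $\bar P_f$. Put $z=\sqrt n(y-x)$ and $u=\log(k/\bar k)$. Between $x$ and $y$ we have $|f-\bar f(x)|\le C\min(1,(1+|z|)/\sqrt n)$. Hence
$$|u|\le C(1+z^2)\min\big(1,(1+|z|)/\sqrt n\big).$$
Under both kernels, $z$ has uniformly Gaussian tails.

For $0<\theta\le1$, Taylor's formula gives
$$e^{\theta u}+\theta e^{-u}-1-\theta\le u^2\big(e^{\theta|u|}+e^{-u}\big).$$
Integrate against $k$ and use $\int e^{-u}k\,dy=1$. For a small fixed $\theta$,
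$$\int e^{\theta u}k\,dy\le1+\int u^2e^{\theta|u|}k\,dy+\int u^2\bar k\,dy\le1+C/n .$$
The same holds with the kernels exchanged. Over at most $n$ steps, from any starting point, each likelihood ratio therefore has a bounded moment of order $1+\theta$ under the law in its denominator. Hölder's inequality gives both assertions. □

*Proof of Lemma 2.* Let $S$ be a sum of adapted variables with values in $[0,1]$, and let $\hat S$ be the sum of their conditional means. The supermartingales $\exp(S-(e-1)\hat S)$ and $\exp((1-e^{-1})\hat S-S)$ give
$$P(S\ge2\hat S+x)\le e^{-x},\qquad P(\hat S\ge2S+2x)\le e^{-x}.\tag{A.2}$$

A Brownian motion started in $\Delta$ lies in $\Delta$ at any given time $s\le1/n$ with probability at least $c$. Put $O_i=n\int_{(i-1)/n}^{i/n}1_\Delta(W_s)\,ds$. By the Markov property,
$$c\,1_\Delta(W_{(i-1)/n})\le E\big[O_i\mid\mathcal F_{(i-1)/n}\big]\le C\,P\big(W_{i/n}\in\Delta\mid\mathcal F_{(i-1)/n}\big).$$
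Apply (A.2) with $x=\log^2n$ to $\sum_iO_i$ and to $\sum_i1_\Delta(W_{i/n})$. □
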